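# Running Online Imitation Learning on Offline Data at the Optimal Exchange Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Imitation learning (IL) can avoid covariate shift by interacting with the environment. Chang et al. showed that a static dataset covering the expert can be used instead, at the cost of learning a calibrated model. We prove that such a dataset can replace the interaction itself in all three of their model classes: discrete MDPs, kernelized nonlinear regulators (KNRs) and Gaussian process (GP) dynamics.

Our algorithm, Budgeted IL from Offline data (BILO), runs an arbitrary online no-regret learner on the dataset. Let $H$ be the horizon and $C^{\pi_e}$ the expert's relative condition number. After a burn-in, $n$ offline transitions deliver the learner's guarantee for $(1-o(1))\,n/(HC^{\pi_e})$ real episodes. No coverage of the learner's own policies is assumed. For learners that accept changing termination rules, the reduction holds up to constants for every bounded kernel, with no kernel-dependent burn-in. A strong converse shows that the exchange rate is optimal, including its leading constant. As a consequence, imitation can succeed even when the state dimension is too large to learn an accurate model.

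## 1 Introduction

*Covariate shift* arises in IL because a cloned policy's mistakes lead it to states where it makes further mistakes [2]. One remedy is to query the expert at those states [3]. Another is to practice in the environment until the learner's state-action distribution matches the expert's [4, 5].

Chang et al. [1] proposed replacing practice with $n$ transitions from a behavior distribution that covers only the expert. Their algorithm, MILO, fits a model and penalizes its uncertainty. For GP dynamics, the offline part of its error is

$$\tilde O\Big(H^2 (d^*)^2\sqrt{d_{\mathcal S}\,C^{\pi_e}/n}\Big), \tag{1}$$

where $d^*$ is the effective dimension and $d_{\mathcal S}$ is the state dimension. This bound concerns one planning objective, and it pays for estimating the whole model. It leaves a basic question open:

> How many episodes of real interaction is an offline dataset worth, if it covers only the expert?

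We show that the answer is $n/(HC^{\pi_e})$. There are two obstacles. First, rollouts in a fitted model need not resemble real ones. Even with one constant feature, the fitted mean is off by about $\sqrt{d_{\mathcal S}/n}$ noise standard deviations. Second, an online learner explores, so it requests transitions that the data cannot supply.

Our contributions are as follows.

1. **A simulator in place of a model.** We answer adaptively chosen transition queries with essentially their true joint law, as long as their Gram matrix is dominated by that of the data (Theorem 1). The state dimension does not limit the number of answers.
2. **A reduction from offline to online learning.** Adding one discriminator to adversarial IL keeps any no-regret learner within this budget. The overhead is polynomial, and only the expert must be covered (Theorems 2–4). The reduction also applies to offline RL. For finite policy classes it removes the factor $(d^*)^2$ from (1), at the cost of an additive policy-complexity term (Corollary 5).
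3. **Optimality.** For every finite-dimensional KNR with enough additional state coordinates, the best simulation error jumps from zero to one at $n/(HC^\pi)$ episodes (Theorem 6). We also prove a matching lower bound for learning (Theorem 7) and show that the noise assumption cannot be dropped (Proposition 8).

### 1.1 Related work

**Imitation learning.** The limits of behavior cloning are studied in [6, 7]. Online adversarial IL pairs a no-regret discriminator with an RL algorithm [4, 8, 9]. Our discriminator update is that of Syed and Schapire [4].

**Offline RL.** Uehara and Sun [11] extend partial-coverage guarantees to general model classes, and Wang et al. [12] improve the horizon dependence. Their bounds, like (1), grow with the complexity of the model class. Debiasing gives $n^{-1/2}$ rates for evaluating a policy when value functions and density ratios can be estimated well enough [14]. Terminating episodes outside a well-covered set comes from MOReL [13].

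**Simulation from data.** For discrete MDPs we use the queue-based replay of Mandel et al. [15]. Fonteneau et al. [16] stitch nearby transitions under Lipschitz assumptions. Reusing one sample across a policy class goes back to Kearns et al. [17].

For non-adaptive Gaussian designs, domination of Gram matrices is the classical criterion for one experiment to simulate another [18]. Splitting a Gaussian observation by adding noise is known as data thinning [19]. The closest antecedent of Theorem 1 is the adaptive simulator of Smith and Thakurta [20], which has a scalar budget. Ours has an operator-valued budget. Our converse is in the spirit of lower bounds for sample amplification [21].

**Learning with budgets.** Prices on resources come from bandits with knapsacks [22], constraints as a game from [23], and the matrix potential from [24]. To our knowledge, the reduction under single-policy coverage and its sharp exchange rate are new.

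## 2 Setting

Consider an MDP $(\mathcal S,\mathcal A,P,H,c,d_0)$ in which $d_0$ can be sampled. Write $x=(s,a)$. An episode is $(x_1,\dots,x_H,s_{H+1})$. For a policy $\pi$, possibly history dependent, let $d^\pi$ be its average state-action distribution and let $V_f^\pi=H\,\mathbb E_{d^\pi}f$.

As in [1], there are two independent datasets.

- The expert data consist of $n_e$ i.i.d. pairs from $d^{\pi_e}$, with empirical mean $\hat{\mathbb E}_e$.
- The offline data consist of $n$ i.i.d. transitions with $\tilde x_i\sim\rho$ and $\tilde s_i'\sim P(\cdot\mid\tilde x_i)$. We call $(\tilde x_i)_{i\le n}$ the *design*.

**Function classes.** The unknown cost $c$ belongs to a finite class $\mathcal F$ of $[0,1]$-valued functions. Fix $\delta\in(0,1)$ and define

$$\mathrm{Gap}(\pi)=\max_{f\in\mathcal F}\big(V_f^\pi-V_f^{\pi_e}\big),\qquad \epsilon_e=\sqrt{\frac{\log(2|\mathcal F|/\delta)}{2n_e}},\qquad \mathrm{Err}_e=2H\epsilon_e .$$

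The term $\mathrm{Err}_e$ is the expert-data error of [1], which we leave unchanged.

**Models.** In a discrete MDP, $\phi(x)$ is the one-hot vector $e_x$. In a KNR or GP,

$$s'=W\phi(x)+\zeta\epsilon,\qquad \epsilon\sim\mathcal N(0,I_{d_{\mathcal S}}).$$

Here $\phi$ is a known map into the unit ball of a separable Hilbert space. We assume that $\zeta>0$ and a bound $B\ge\|W\|_F/\zeta$ are known. Let $\Sigma_\rho=\mathbb E_\rho\phi\phi^\top$ and $\Sigma_\pi=\mathbb E_{d^\pi}\phi\phi^\top$. The relative condition number is

$$C^\pi=\inf\{C:\Sigma_\pi\preceq C\Sigma_\rho\}.$$

**Online learners.** A *task* consists of a stopping rule and a loss. The rule sees $x_1,\dots,x_h$ and may end the episode before $s_{h+1}$ is drawn. The loss maps the resulting episode to $[0,H]$. In round $t$, the learner is shown a task with loss $\ell_t$, chooses a policy $\pi_t$, and observes an episode $\tau_t$.

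**Definition 1.** A learner has *regret $R$ against $\pi$ at level $\delta'$* if, in the true MDP and for every adaptive choice of $m$ tasks,

$$\sum_{t=1}^m\big(\ell_t(\tau_t)-\mathbb E_{\tau\sim\pi}\ell_t(\tau)\big)\le R$$

with probability at least $1-\delta'$. The expectation uses the stopping rule of round $t$.

A sequence of tasks is *standard* if every episode moves to an absorbing state on leaving one fixed set, and every loss is a sum of per-step costs in $[0,1]$. This is ordinary online RL in a single MDP, with costs announced before each episode as in [10].

## 3 Algorithm

BILO has three components.

1. **Simulation:** turn the offline data into a simulator with a budget.
2. **Pricing:** charge for queries in directions where the budget is running out.
3. **Adversarial imitation:** run the online learner against $\mathcal F$ and the price.

**Simulation.** The following object takes the role of the calibrated model in [1].

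**Definition 2.** Fix the design. A *$(\psi,\chi)$-simulator* answers queries $x_1,x_2,\dots$ with next states. It refuses, and ends the interaction, at the first $t$ with

$$\Big\|\sum_{j\le t}\psi(x_j)\psi(x_j)^\top\Big\|>1 .$$

Consider any procedure that makes a bounded number of adaptive queries and has no other access to the offline next states. Let $\mathbb P_{\rm sim}$ be the law of its transcript, including its internal randomness. Let $\mathbb P_{\rm real}$ be the law under real transitions and the same refusal rule. We require

$$\mathbb E_{\rm real}\big[(d\mathbb P_{\rm sim}/d\mathbb P_{\rm real})^2\big]\le e^\chi .$$

By Cauchy–Schwarz, every event $E$ then satisfies

$$\mathbb P_{\rm sim}(E)\le\sqrt{e^\chi\,\mathbb P_{\rm real}(E)},\qquad \mathrm{TV}(\mathbb P_{\rm sim},\mathbb P_{\rm real})\le\tfrac12\sqrt{e^\chi-1}. \tag{2}$$

**Example 1 (Discrete MDPs).** Let $N(x)$ count the occurrences of $x$ in the design, and set $\psi(x)=e_x/\sqrt{\max\{N(x),1/2\}}$. Answer $x$ with its first unused recorded next state.

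**Example 2 (KNRs and GPs).** For $\lambda>0$, set

$$\Lambda=\sum_{i=1}^n\phi(\tilde x_i)\phi(\tilde x_i)^\top+\lambda I,\qquad \psi=\Lambda^{-1/2}\phi,\qquad w(x)=\big(\phi(\tilde x_i)^\top\Lambda^{-1}\phi(x)\big)_{i\le n}.$$

Initialize $Y=[\tilde s_1',\dots,\tilde s_n']$ and $Q=I_n$, so that $Yw(x)$ is the ridge prediction. To answer $x$, put $w=w(x)$ and $z=w^\top Qw$. Draw a fresh $\xi\sim\mathcal N(0,\zeta^2I)$ and perform

$$\text{output } Yw+\sqrt{1-z}\,\xi,\qquad Y\leftarrow Y-\frac{\xi(Qw)^\top}{\sqrt{1-z}},\qquad Q\leftarrow Q+\frac{Qww^\top Q}{1-z}. \tag{3}$$

The estimation error supplies a fraction $z$ of the process noise, and $\xi$ supplies the rest. The update then makes the remaining data independent of the answer just given.

**Pricing and imitation.** The parameters are $m\ge2$, $\eta\in(0,1/2]$, $r>0$, $p\ge0$ and a regret bound $R\ge0$. Define

$$\mathcal K=\{x:\|\psi(x)\|^2\le r\},\qquad \bar R=R+H\sqrt{2m\log(|\mathcal F|+1)},$$

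$$\gamma=\frac{4\bar R}{\eta},\qquad \theta=\frac{\eta}{4Hr},\qquad \omega=\gamma\,\mathbf 1\{\gamma r>1\},\qquad \nu=\frac1H\sqrt{\frac{2\log(|\mathcal F|+1)}m}.$$

Each $f\in\mathcal F$ has a target, as does one extra discriminator $\star$:

$$v_f=\min\{H,\ H\hat{\mathbb E}_ef+H\epsilon_e+Hp+\omega/m\},\qquad v_\star=\min\{H,\ (1-\eta)\gamma/m\}.$$

Let $\sigma$ be the step at which an episode stops, with $\sigma=H+1$ if it never does. A stopped episode pays the maximal cost for its remaining steps:

$$f(\tau)=\sum_{h<\sigma}f(x_h)+(H+1-\sigma).$$

**Algorithm 1 (BILO).** Set $S_0=0$. For $t=1,\dots,m$:

1. Set $M_t=e^{\theta S_{t-1}}/\big(m+\operatorname{tr}(e^{\theta S_{t-1}}-I)\big)$ and define the price $b_t(x)=\gamma\,\psi(x)^\top M_t\psi(x)$.
2. Announce the rule that stops at the first $h$ with $x_h\notin\mathcal K$ or $\sum_{j\le h}b_t(x_j)>H$. Write $b_t(\tau)=\sum_{h<\sigma}b_t(x_h)$.
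3. Let $q_t\propto\exp(\nu\sum_{j<t}u_j)$ be a distribution on $\mathcal F\cup\{\star\}$. Announce the loss $\ell_t=\sum_fq_t(f)f+q_t(\star)b_t$.
4. Run the learner's policy $\pi_t$ in the simulator to obtain $\tau_t$.
5. Set $u_t(f)=f(\tau_t)-v_f$ and $u_t(\star)=b_t(\tau_t)-v_\star$. Set $A_t=\sum_{h<\sigma}\psi(x_h)\psi(x_h)^\top$ and $S_t=S_{t-1}+A_t$.

Return the uniform mixture $\hat\pi$ of $\pi_1,\dots,\pi_m$, each extended arbitrarily past its stopping time. Also return the certificate

$$U=\max_{f\in\mathcal F}\Big[\frac1m\sum_{t=1}^m f(\tau_t)-H\hat{\mathbb E}_ef\Big]+H\sqrt{\beta/m},$$

with $\beta$ as in Theorem 2. If the simulator refuses a query, return any policy and $U=\infty$.

Since $\|M_t\|\le1$, we have $b_t\le\gamma r$ on $\mathcal K$. Hence all tasks are standard when $\gamma r\le1$.

**Computation.** Update (3) costs $O(n^2+nd_{\mathcal S})$. The inner products $\psi(x)^\top\psi(x')$ are rescaled GP posterior covariances, and $b_t$ can be computed from the Gram matrix of past queries. The overhead per price evaluation or query is therefore polynomial in $n,mH,d_{\mathcal S}$ and $|\mathcal F|$.

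### 3.1 Specialization to offline RL

When $c$ is known, take $\mathcal F=\{c\}$ and drop the expert term from $U$. Run the algorithm once for each target $v_c\in\{0,H/m,\dots,H\}$, and keep the run with the smallest certificate.

## 4 Analysis

All proofs are in the appendices.

**Theorem 1 (Simulators).** Example 1 is a $(\psi,0)$-simulator. Example 2 is a $(\psi,\lambda B^2)$-simulator.

**General results.** We allow at most $J$ runs of Algorithm 1, with learners and parameters fixed in advance. Each run restarts the simulator from the same dataset. The final policy $\hat\pi$ comes from the run with the smallest $U$.

**Theorem 2 (Bound of BILO).** Fix the design and a $(\psi,\chi)$-simulator, and set $\beta=\chi/2+\log(J|\mathcal F|/\delta)$. Suppose that one run satisfies:

- (a) $Hr\le\eta^2/(8\log m)$.
- (b) $mH\,\mathbb E_{d^{\pi_e}}[\psi\psi^\top\mathbf 1_{\mathcal K}]\preceq(1-\eta)I$ and $H\,d^{\pi_e}(\mathcal K^c)\le p$.
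- (c) Its learner has regret $R$ against $\pi_e$ at level $\delta^2e^{-\chi}$. If $\gamma r\le1$, this is needed only on standard tasks.

Then, with the parameters of that run and with probability at least $1-3\delta$,

$$\mathrm{Gap}(\hat\pi)\le \mathrm{Err}_e+Hp+\frac{\bar R+\omega}{m}+H\sqrt{\frac\beta m}.$$

Condition (b) concerns only the expert. Condition (c) concerns only the true MDP, so instance-dependent online guarantees also transfer.

**Remark 1 (Implications for offline RL).** For the variant in Section 3.1, the same bound holds for $V_c^{\hat\pi}-V_c^\pi$ with $H/m$ in place of $\mathrm{Err}_e$. Here $\pi$ is any comparator satisfying (b) and (c).

To apply the theorem, fix $C\ge C^{\pi_e}$ and set

$$m=\Big\lfloor\frac{(1-\eta)^2n}{HC}\Big\rfloor,\qquad \iota=\log\frac{16n}\delta,\qquad r_0=\frac{\eta^2}{8H\iota}.$$

Assume $2\le m\le n$, take $J=1$, and let the learner satisfy (c). We use two configurations.

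The **standard configuration** takes $r=\min\{r_0,1/\gamma\}$ and $p=0$, so the learner sees only standard tasks. For a model-dependent leverage $\kappa$ defined below, its burn-in condition and its bound are

$$n\ge\kappa\max\{16H\iota/\eta^2,\ 8\bar R/\eta\}, \tag{4}$$

$$\mathrm{Gap}(\hat\pi)\le\mathrm{Err}_e+\frac Rm+3H\sqrt{\frac{\log(2|\mathcal F|/\delta)}m}. \tag{5}$$

The **general configuration** takes $\eta=1/2$ and $r=r_0$, and the stopping rule may change between episodes. Its bound is

$$\mathrm{Gap}(\hat\pi)\le\mathrm{Err}_e+Hp+\frac{9R}m+14H\sqrt{\frac{\chi+\log(2|\mathcal F|/\delta)}m}. \tag{6}$$

If $C$ is unknown, one can try every $m\le n$. This adds $\log n$ to the last logarithm in each bound.

### 4.1 Analysis: Discrete MDPs

**Theorem 3.** Let $\kappa=1/\min\{\rho(x):d^{\pi_e}(x)>0\}$. Each of the following holds with probability at least $1-4\delta$.

1. Under (4), the standard configuration satisfies (5).
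2. The general configuration satisfies (6) with $\chi=0$ and $p=16H|\mathcal S||\mathcal A|\iota/m$.

### 4.2 Analysis: KNRs and GPs for Continuous MDPs

Let $\kappa$ be the essential supremum of $\phi^\top(\Sigma_\rho+\tfrac\lambda nI)^{-1}\phi$ under $\rho+d^{\pi_e}$.

**Theorem 4.** Take $p=0$ and $\chi=\lambda B^2$. Each of the following holds with probability at least $1-4\delta$.

1. With $\lambda=B^{-2}$ and under (4), the standard configuration satisfies (5).
2. The general configuration satisfies (6) whenever $n\ge64H\iota\kappa$. With $\lambda=64H\iota$, this condition holds for every kernel and every $\rho$.

Bound (5) is the usual guarantee of adversarial IL after $m$ real episodes, with coefficient one on the learner's regret. If $\Sigma_\rho$ has finite rank, then $\kappa$ is at most the inverse of its smallest nonzero eigenvalue. In that case (4) eventually holds for every learner with sublinear regret and every fixed $\eta$. This gives the rate $(1-o(1))\,n/(HC^{\pi_e})$.

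For kernels with uniformly bounded eigenfunctions and eigenvalues of order $j^{-a}$, we have $\kappa=O(n^{1/a})$. A learner with $\tilde O(\sqrt m)$ regret then satisfies (4) for large $n$ if $a>2$. Bound (1) tends to zero only if $a>4$.

Because the data can be reused, even learners that never change their policy give a useful result.

**Corollary 5.** Let $\Pi$ be a finite class containing $\pi_e$, and let $C\ge\max\{1,C^{\pi_e}\}$. Choose $\lambda$ with $n\ge64H\iota\kappa$. Without knowing $C$, BILO can achieve, with probability at least $1-4\delta$,

$$\mathrm{Gap}(\hat\pi)\le\mathrm{Err}_e+66H^{3/2}\sqrt{\frac{C\big(\lambda B^2+\log(n|\Pi||\mathcal F|/\delta)\big)}n}.$$

In the normalization behind (1), $B^2=O(d_{\mathcal S})$. Taking $\lambda=64H\iota$ thus removes $(d^*)^2$ from (1), while adding a $\log|\Pi|$ term that MILO does not pay. In finite rank and for large $n$, we can take $\lambda=B^{-2}$. Then neither $d_{\mathcal S}$ nor $\|W\|$ affects the bound or the required sample size.

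### 4.3 Analysis: Lower Bounds

Fix a KNR with finite-dimensional features, a distribution $\rho$, and a policy $\pi$ with $0<C^\pi<\infty$. Append $D$ state coordinates that $\phi$ and $\pi$ ignore. They are zero under $d_0$ and $\rho$, and they evolve as $W'\phi(x)+\zeta\epsilon'$ for an unknown $W'$ with $\|W'\|_F\le1$.

Consider the problem of producing $m$ independent episodes of $\pi$ from $n$ offline transitions. Let $\Delta_n(m)$ be the supremum over $D$ of its minimax total variation error.

**Theorem 6 (Exchange rate).** For every $\eta\in(0,1)$, as $n\to\infty$,

$$\Delta_n\Big(\Big\lfloor\frac{(1-\eta)n}{HC^\pi}\Big\rfloor\Big)\to0,\qquad \Delta_n\Big(\Big\lceil\frac{(1+\eta)n}{HC^\pi}\Big\rceil\Big)\to1 .$$

The first limit is attained by (3). The second holds even if everything except $W'$ is known.

The relative condition number is therefore exactly the number of offline transitions needed per on-policy transition. The next result applies to all learners, whether or not they simulate.

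**Theorem 7.** Let $H\ge2$, $L\ge1$, $C\ge1$, $n_e\le HL$ and $n\ge CHL$. There is a family of KNRs with $|\mathcal F|=1$, $|\Pi|=2^L$, $C^{\pi_e}=C$ and $\kappa\le CHL$ on which every algorithm has worst-case error

$$\mathbb E\,\mathrm{Gap}(\hat\pi)\ge\frac{H^{3/2}}{192}\sqrt{\frac{CL}n}.$$

Moreover, the offline data of this family can be generated from a $\mathrm{Binomial}(n,1/(HC))$ number of online episodes.

So after its burn-in, the offline term of Corollary 5 is minimax optimal up to logarithms when demonstrations are scarce and $|\mathcal F|\le|\Pi|$. Finally, linearity of the mean dynamics alone does not give such guarantees.

**Proposition 8.** For every $n$, there is a family of models $s'=W\phi(x)+\epsilon$ with known, centered, isotropic non-Gaussian noise and the following properties. The horizon and feature dimension are two, the cost is known, and one of two known policies is optimal and has $C^\pi\le1$. Yet every offline algorithm has worst-case expected suboptimality at least $2/5$.

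## 5 Conclusion

In the models of [1], data that cover the expert can be spent as online interaction, and the relative condition number is the exact exchange rate. Two quantitative questions remain. We do not know whether burn-in (4) is necessary for learners restricted to standard tasks. We also do not claim that the term $\lambda B^2$ is tight for arbitrary kernels. The algorithm has not been evaluated empirically.

## Appendix A. Simulator Designs

**Proof of Theorem 1.** In Example 1, the budget permits at most $N(x)$ queries of each $x$. Given the design, an unused next state is independent of the transcript and has law $P(\cdot\mid x)$. The simulated and real laws are therefore equal.

For Example 2, let $\Phi$ be the operator with rows $\phi(\tilde x_i)^\top$, and set $\bar Y=W\Phi^\top$. Then $w=\Phi\Lambda^{-1/2}\psi$. Define

$$\bar g(x)=\bar Yw(x)=W\phi(x)-\lambda W\Lambda^{-1/2}\psi(x). \tag{7}$$

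Let $S=\sum_j\psi(x_j)\psi(x_j)^\top\preceq I$, where the sum runs over any initial sequence of accepted queries.

*The update is well defined.* We have

$$\sum_jw(x_j)w(x_j)^\top=\Phi\Lambda^{-1/2}S\Lambda^{-1/2}\Phi^\top\preceq\Phi\Lambda^{-1}\Phi^\top\prec I_n .$$

By induction and the Sherman–Morrison formula, before query $t$ we have $Q^{-1}=I-\sum_{j<t}w(x_j)w(x_j)^\top$. Thus $Q^{-1}-ww^\top\succ0$ for an accepted query, which is equivalent to $z<1$.

*The answers have an exact law.* We claim that, given the transcript so far, the rows of $Y-\bar Y$ are independent $\mathcal N(0,\zeta^2Q)$ vectors. This holds initially. Assume it holds before a query, which is determined by the transcript.

Let $e$ be a row of $Y-\bar Y$, and let $\xi_k$ be the matching coordinate of $\xi$. The centered answer and the updated row are

$$y=e^\top w+\sqrt{1-z}\,\xi_k,\qquad e'=e-\frac{Qw\,\xi_k}{\sqrt{1-z}}.$$

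They are jointly Gaussian and centered, with

$$\operatorname{Var}y=\zeta^2,\qquad \operatorname{Cov}e'=\zeta^2\Big(Q+\frac{Qww^\top Q}{1-z}\Big),\qquad \operatorname{Cov}(e',y)=\zeta^2(Qw-Qw)=0 .$$

So $e'$ is independent of $y$. Different rows are independent, and the claim is preserved. In particular, each answer has conditional law $\mathcal N(\bar g(x),\zeta^2I)$.

*The total bias is bounded.* Let $a_t=(\bar g(x_t)-W\phi(x_t))/\zeta$ for accepted queries, and $a_t=0$ after the interaction ends. By (7), on every path,

$$\sum_t\|a_t\|^2=\frac{\lambda^2}{\zeta^2}\operatorname{tr}\big(W\Lambda^{-1/2}S\Lambda^{-1/2}W^\top\big)\le\lambda B^2 .$$

Let $\epsilon_t$ be the real standardized noises. The likelihood ratio is $Z=\exp\sum_t(a_t^\top\epsilon_t-\|a_t\|^2/2)$, so

$$Z^2\le e^{\lambda B^2}\exp\sum_t\big(2a_t^\top\epsilon_t-2\|a_t\|^2\big).$$

Since $a_t$ is predictable, the last exponential has mean one under $\mathbb P_{\rm real}$. ∎

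## Appendix B. Proof of Theorem 2

By Hoeffding's inequality, with probability at least $1-\delta$ we have $|H\hat{\mathbb E}_ef-V_f^{\pi_e}|\le H\epsilon_e$ for all $f$. Condition on expert data with this property.

**Step 1: all certificates are valid.** Fix a run and a cost $f$. Under real transitions, $f(\tau_t)\in[0,H]$. Its conditional mean given the past and $\pi_t$ is at least $V_f^{\pi_t}$, because stopping charges the maximal cost.

Consider the event that no query is refused and

$$\frac1m\sum_t\big(V_f^{\pi_t}-f(\tau_t)\big)>H\sqrt{\beta/m}.$$

By the Azuma–Hoeffding inequality, its real probability is at most $e^{-2\beta}$. By (2), its simulated probability is at most $e^{\chi/2-\beta}=\delta/(J|\mathcal F|)$. A union bound shows that, with probability at least $1-\delta$, every run satisfies

$$\mathrm{Gap}(\hat\pi)\le U+H\epsilon_e. \tag{8}$$

In Steps 2–4 we execute the run satisfying (a)–(c) in the real MDP, with no refusals.

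**Step 2: the expert meets every target.** Put

$$\bar A=H\,\mathbb E_{d^{\pi_e}}[\psi\psi^\top\mathbf 1_{\mathcal K}],\qquad \Psi=\operatorname{tr}(e^{\theta S_{t-1}}-I).$$

By (b), $\|\bar A\|\le(1-\eta)/m$. By (a), $\operatorname{tr}\bar A\le Hr\le1-\eta$. Therefore

$$\operatorname{tr}(M_t\bar A)\le\frac{\Psi\|\bar A\|+\operatorname{tr}\bar A}{m+\Psi}\le\frac{1-\eta}m .$$

An unstopped expert episode thus has $\mathbb E\sum_hb_t(x_h)\mathbf 1_{\mathcal K}(x_h)\le(1-\eta)\gamma/m$. Since also $b_t(\tau)\le H$, we get $\mathbb E_{\pi_e}b_t(\tau)\le v_\star$.

The expert leaves $\mathcal K$ with probability at most $p$. By Markov's inequality, it is stopped by the price while inside $\mathcal K$ with probability at most $\gamma/(mH)$. This second event is impossible if $\gamma r\le1$. Hence

$$\mathbb E_{\pi_e}f(\tau)\le\min\{H,\ V_f^{\pi_e}+Hp+\omega/m\}\le v_f .$$

Averaging over $q_t$ gives $\mathbb E_{\pi_e}\ell_t(\tau)\le\langle q_t,v\rangle$ in every round.

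**Step 3: the learner nearly meets every target.** On the event in (c), Step 2 gives

$$\sum_t\langle q_t,u_t\rangle=\sum_t\big(\ell_t(\tau_t)-\langle q_t,v\rangle\big)\le R .$$

All entries of $u_t$ lie in $[-H,H]$. Lemma 9 then yields

$$\sum_tu_t(j)\le\bar R\qquad\text{for all }j\in\mathcal F\cup\{\star\}. \tag{9}$$

For $j\in\mathcal F$, this implies

$$U\le H\epsilon_e+Hp+\frac{\omega+\bar R}m+H\sqrt{\beta/m}. \tag{10}$$

**Step 4: the budget is respected.** We have $b_t(\tau_t)=\gamma\operatorname{tr}(M_tA_t)$. So (9) with $j=\star$ gives

$$\sum_t\operatorname{tr}(M_tA_t)\le1-\eta+\bar R/\gamma=1-3\eta/4 .$$

Let $Z_t=m+\operatorname{tr}(e^{\theta S_t}-I)$. Since $\|\theta A_t\|\le\theta Hr=\eta/4$, we have $e^{\theta A_t}-I\preceq(1+\eta/4)\theta A_t$. Apply the Golden–Thompson inequality $\operatorname{tr}e^{X+X'}\le\operatorname{tr}(e^Xe^{X'})$ on the finite-dimensional span of the queried vectors $\psi(x)$. This gives

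$$Z_t-Z_{t-1}\le\operatorname{tr}\big(e^{\theta S_{t-1}}(e^{\theta A_t}-I)\big)\le(1+\eta/4)\,\theta Z_{t-1}\operatorname{tr}(M_tA_t).$$

Consequently,

$$e^{\theta\|S_m\|}\le Z_m\le m\exp\big(\theta(1+\eta/4)(1-3\eta/4)\big).$$

Taking logarithms and using (a),

$$\|S_m\|\le\frac{4Hr\log m}\eta+1-\frac\eta2\le1 .$$

All earlier partial sums are dominated by $S_m$, so no query would have been refused.

**Step 5: transfer.** The event that this run is refused or violates (10) is determined by its transcript up to refusal. Steps 2–4 bound its real probability by $\delta^2e^{-\chi}$. By (2), its simulated probability is at most $\delta$. The selected run has a certificate no larger than this run's, so (8) and (10) prove the theorem.

For Remark 1, use the run whose target is the smallest grid point at or above $\min\{H,V_c^\pi+Hp+\omega/m\}$. Steps 2–5 apply with $\pi$ in place of $\pi_e$ and give $U\le v_c+\bar R/m+H\sqrt{\beta/m}$. Step 1 gives $V_c^{\hat\pi}\le U$. ∎

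## Appendix C. Finite Sample Error Bound for Each Model

Both configurations satisfy (a), because $r\le r_0$ and $m\le n$. Condition (4) is equivalent to $n\ge2\kappa/r$. In the general configuration, $n\ge64H\iota\kappa$ is also equivalent to $n\ge2\kappa/r$.

Once (b) holds, (5) follows from Theorem 2 with $\omega=0$ and $\chi\le1$. Likewise, (6) follows from $\omega\le8\bar R$ and $9\sqrt2+1<14$. It remains to verify (b) with probability at least $1-\delta$ over the design.

**Proof of Theorem 3.** Here $\mathcal K=\{x:N(x)\ge1/r\}$. At most $n$ pairs have $n\rho(x)>1/r$. By Chernoff's bound, all of them satisfy $N(x)\ge(1-\eta)n\rho(x)$, except with probability $ne^{-\eta^2/(2r)}\le\delta$. Work on this event.

The same inequality then holds throughout $\mathcal K$, since the remaining pairs of $\mathcal K$ have $N(x)\ge1/r\ge n\rho(x)$. The matrix in (b) is diagonal, and its nonzero entries satisfy

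$$\frac{mH\,d^{\pi_e}(x)}{N(x)}\le\frac{mHC}{(1-\eta)n}\le1-\eta .$$

Every $x\notin\mathcal K$ has $n\rho(x)<2/r$. Under (4), no such pair is in the expert's support, so $p=0$ is valid. In the general configuration,

$$H\,d^{\pi_e}(\mathcal K^c)\le\frac{2HC|\mathcal S||\mathcal A|}{r_0n}\le\frac{16H|\mathcal S||\mathcal A|\iota}m .$$

This proves (b). ∎

**Proof of Theorem 4.** Define

$$\bar\Lambda=n\Sigma_\rho+\lambda I,\qquad G_i=\bar\Lambda^{-1/2}\phi(\tilde x_i)\phi(\tilde x_i)^\top\bar\Lambda^{-1/2}.$$

Then $\sum_i\mathbb EG_i\preceq I$ and $\|G_i\|\le\kappa/n\le r/2\le\eta^2/(16\iota)$. Lemma 10 gives $\Lambda\succeq(1-\eta)\bar\Lambda$, except with probability $8ne^{-5\iota}\le\delta$.

On this event, $\|\psi\|^2\le2\kappa/n\le r$ almost surely under $d^{\pi_e}$. Also,

$$mH\Sigma_{\pi_e}\preceq(1-\eta)^2n\Sigma_\rho\preceq(1-\eta)\Lambda .$$

Together these give (b) with $p=0$. Finally, $\kappa\le n/\lambda$ always holds, which proves the claim for $\lambda=64H\iota$. ∎

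**Proof of Corollary 5.** The bound is trivial if $n<8HC$. Otherwise, run the general configuration for each $\pi\in\Pi$ and each $m\in\{2,\dots,n\}$, using the learner that always plays $\pi$. Set $J=n|\Pi|$ and $R=H\sqrt{m\beta}$.

Consider the run with $\pi=\pi_e$ and $m=\lfloor n/(4HC)\rfloor\ge n/(8HC)$. By Azuma–Hoeffding, its learner has regret $R$ at level $e^{-2\beta}\le\delta^2e^{-\chi}$. Conditions (a) and (b) were verified above. Since $\bar R\le(1+\sqrt2)H\sqrt{m\beta}$, Theorem 2 bounds the offline error by

$$23H\sqrt{\beta/m}\le66H^{3/2}\sqrt{C\beta/n}.$$

Substituting $\beta$ completes the proof. ∎

## Appendix D. Proofs of the Lower Bounds

**Proof of Theorem 6.** *Below the threshold.* Use (3) with $\lambda=1/n$. Under both $\rho$ and $d^\pi$, the features lie almost surely in the range of $\Sigma_\rho$.

By the law of large numbers, the offline Gram matrix divided by $n$ tends to $\Sigma_\rho$. The Gram matrix of $m$ real episodes divided by $n$ tends to $(1-\eta)\Sigma_\pi/C^\pi\preceq(1-\eta)\Sigma_\rho$. The real probability of refusal therefore tends to zero, and it does not depend on $D$ or $W'$.

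Moreover, we may take $\chi=(\|W\|_F^2+1)/(n\zeta^2)$, which tends to zero. The first limit follows from (2).

*Above the threshold.* Choose a unit vector $v$ with $a=v^\top\Sigma_\rho v>0$ and $v^\top\Sigma_\pi v=C^\pi a$. Put $\alpha=\eta/5$ and $W'=\vartheta v^\top$ with $\vartheta\in\mathbb R^D$.

Given $m$ episodes, let $\hat\vartheta$ be the least squares estimate of $\vartheta$ from the appended coordinates. Define

$$E_\vartheta=\Big\{\|\hat\vartheta-\vartheta\|^2\le\frac{\zeta^2D}{(1+3\alpha)na}\Big\}.$$

Let $X_D$ denote a chi-squared variable with $D$ degrees of freedom.

In real episodes, the features are independent of the appended noise. Given the features, $\|\hat\vartheta-\vartheta\|^2$ is thus distributed as $\zeta^2X_D/\sum_t(v^\top\phi(x_t))^2$. The denominator divided by $n$ tends to $(1+5\alpha)a$. Uniformly in $\vartheta$, it follows that

$$\mathbb P_{\rm real}(E_\vartheta)\ge\mathbb P\Big(X_D\le\frac{1+4\alpha}{1+3\alpha}D\Big)-o(1).$$

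Now draw $\vartheta\sim\mathcal N(0,\zeta^2I/(\alpha na))$. Given the offline data, its posterior is Gaussian with covariance

$$\frac{\zeta^2I}{\alpha na+\sum_i(v^\top\phi(\tilde x_i))^2}.$$

The denominator is at most $(1+2\alpha)na$ with probability tending to one. For synthetic episodes, $\hat\vartheta$ is a randomized function of the offline data. Among balls of a given radius, an isotropic Gaussian gives the most mass to the one centered at its mean. Every synthesis procedure therefore satisfies

$$\mathbb E_\vartheta\,\mathbb P_{\rm synthetic}(E_\vartheta)\le\mathbb P\Big(X_D\le\frac{1+2\alpha}{1+3\alpha}D\Big)+o(1).$$

Fix $\varepsilon>0$. Choose $D$ so that the two chi-squared probabilities are at least $1-\varepsilon$ and at most $\varepsilon$, respectively. The prior mass of $\{\|\vartheta\|\le1\}$ tends to one. So for each procedure, some admissible $\vartheta$ has total variation error at least $1-2\varepsilon-o(1)$. ∎

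**Proof of Theorem 7.** Take $\mathcal S=\mathbb R$, $\mathcal A=\{\pm1\}$, $\zeta=1$, and $d_0$ uniform on $\{1,\dots,L\}$. The cost is $\mathbf 1\{s<0\}$. The features are

$$\phi(j,a)=ae_j\ \ (j=1,\dots,L),\qquad \phi(0,a)=0,\qquad \phi(s,a)=\operatorname{sign}(s)e_0\ \text{ otherwise}.$$

Let $G$ be the standard normal distribution function. Choose $M$ with $G(-M)=1/(4H)$, and put $\varepsilon=\frac12\sqrt{CHL/n}\le\frac12$. For $\vartheta\in\{\pm1\}^L$, set $W=(M,\varepsilon\vartheta_1,\dots,\varepsilon\vartheta_L)$. The expert plays $\vartheta_j$ at state $j$ and $+1$ elsewhere. These $2^L$ policies form $\Pi$.

Let $\rho$ put weight $1/C$ on the occupancy distribution of the uniform policy, and the rest on $(0,+1)$. By symmetry, $\rho$ does not depend on $\vartheta$. Every policy has

$$\Sigma_\pi=\operatorname{diag}\Big(\frac{H-1}H,\frac1{HL},\dots,\frac1{HL}\Big)=C\Sigma_\rho .$$

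Hence $C^{\pi_e}=C$ and $\kappa\le CHL$.

After a first pair $(j,a)$, the mean of $\operatorname{sign}(s_2)$ is $a\vartheta_j(2G(\varepsilon)-1)$. Each later step multiplies this mean by $1-1/(2H)$. A wrong first action therefore increases the expected cost by

$$(2G(\varepsilon)-1)\sum_{h=2}^H\Big(1-\frac1{2H}\Big)^{h-2}\ge\frac{2\varepsilon}3\cdot\frac{H-1}2\ge\frac{\varepsilon H}6 .$$

Consider two parameters that differ only in coordinate $j$. Their offline laws have KL divergence $2\varepsilon^2n/(CHL)=1/2$. By Pinsker's inequality, their overlap $1-\mathrm{TV}$ is at least $1/2$.

Their expert distributions differ only in one atom of mass $1/(HL)$. The expert datasets thus have overlap $(1-1/(HL))^{n_e}\ge1/4$, and the joint overlap is at least $1/8$.

Under a uniform $\vartheta$, every algorithm therefore takes the wrong first action with probability at least $1/16$. Its expected gap is at least $\varepsilon H/96$, as claimed.

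Finally, only transitions from states $1,\dots,L$ depend on $\vartheta$. Their number is $\mathrm{Binomial}(n,1/(HC))$, and each is distributed as the first transition of an episode of the uniform policy. ∎

**Proof of Proposition 8.** Let $D=5n^2$, $M=10n\sqrt D$ and $\mathcal S=\mathbb R^D$, with initial state $0$. The noise is zero in one uniformly random coordinate and is independently $\mathcal N(0,M^2)$ in the others.

At state $0$, the actions $a=\pm1$ have features $(1,a)/2$. Two further actions have features $e_1$ and $e_2$, and $\rho$ is uniform on these two. Features vanish at all other states. The cost is zero if some coordinate of the state is zero, and one otherwise.

Draw $u$ uniformly from $\{\pm1\}^D$ and $\vartheta$ uniformly from $\{\pm1\}$, and set $W=[u,\vartheta u]$. Action $-\vartheta$ has total cost zero and $C^\pi=1/2$. Every other action has total cost one.

Recenter the noisy coordinates of all offline samples at zero. This changes the law of the data by at most $n\sqrt D/(2M)=1/20$ in total variation. The $n$ noiseless coordinates are distinct except with probability $n^2/(2D)=1/10$. When they are distinct, their values are independent uniform signs under either $\vartheta$.

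The data laws for $\vartheta=\pm1$, averaged over $u$, are thus within $1/5$ in total variation. Every algorithm errs with probability at least $2/5$. ∎

## Appendix E. Auxiliary Lemmas

**Lemma 9** ([25, Theorem 2.2], rescaled). Let $u_t\in[-H,H]^N$ and $q_t\propto\exp(\nu\sum_{j<t}u_j)$ with $\nu=H^{-1}\sqrt{2\log N/m}$. Then

$$\max_i\sum_{t\le m}u_t(i)-\sum_{t\le m}\langle q_t,u_t\rangle\le H\sqrt{2m\log N}.$$

**Lemma 10.** Let $G_1,\dots,G_n$ be independent positive operators of rank at most one on a separable Hilbert space. Suppose $\sum_i\mathbb EG_i\preceq I$ and $\|G_i\|\le a\le\eta^2/16$, with $\eta\le1$. Then

$$\mathbb P\Big(\lambda_{\max}\Big(\sum_i(\mathbb EG_i-G_i)\Big)>\eta\Big)\le8n\,e^{-\eta^2/(3a)} .$$

*Proof.* We use [26, Theorem 7.7.1]. It concerns independent centered Hermitian matrices with $\lambda_{\max}(X_i)\le a$ and $\sum_i\mathbb EX_i^2\preceq V$. For $t\ge\sqrt{\|V\|}+a/3$, it states that

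$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge t\Big)\le\frac{4\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+at/3}\Big).$$

Take $X_i=\mathbb EG_i-G_i$. Then $\sum_i\mathbb EX_i^2\preceq a\sum_i\mathbb EG_i$. Raise the top eigenvalue of the right side to $a$, and call the result $V$. We have $\|V\|=a$ and $\operatorname{tr}V/\|V\|\le na+1\le2n$. Setting $t=\eta$ proves the claim in finite dimension. The general case follows by applying it to increasing finite-dimensional compressions. ∎
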